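# Hartigan's Method: Sharp Bounds on the Volume outside the Circlonoi

Claude

*Autonomous unpublished manuscript*

## Abstract

When Hartigan's method for $k$-means stops, each cluster lies in a circlonoi cell, a region smaller than its Voronoi cell. Telgarsky and Vattani bounded from below the volume of the part of $[0,1]^d$ that these cells miss. They assumed that adjacent clusters hold at most $m$ points together, and that each center is within $\epsilon$ of its Voronoi boundary. Their bound needs $\epsilon<1/(2m-2)$ and never exceeds $1-(1-1/m)^d$. This paper shows that, as $d,m\to\infty$ at any relative rate, the least possible volume is $1-\exp(-(2+o(1))d/m)$ whenever $\epsilon=o(\sqrt d/m)$. The exponent keeps the order $d/m$ below the sharp threshold $\epsilon=\sqrt{d/3}/m$. Above it, the volume can be exponentially small.

## 1 Introduction

The $k$-means problem asks for a partition of a finite subset of $\mathbb R^d$ into clusters $C_1,\dots,C_k$, with means $\mu_1,\dots,\mu_k$, that minimizes

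$$\sum_{i=1}^k\sum_{x\in C_i}\|x-\mu_i\|^2 .$$

Lloyd's method stops once every point is assigned to a nearest mean (Lloyd 1982). Hartigan's method stops only when no single reassignment lowers the cost, counting the resulting motion of the means (Hartigan 1975).

Telgarsky and Vattani (2010) showed that the second rule confines each cluster to an intersection of balls, its *circlonoi cell*. A data point in the region $\Gamma\subseteq[0,1]^d$ missed by all these cells forces another step. With $m$ and $\epsilon$ as in the abstract, their Theorem 3.1 states that

$$\operatorname{Vol}(\Gamma)\ge\Big(1-2\epsilon\Big(1-\frac1m\Big)\Big)^d-\Big(1-\frac1m\Big)^d. \tag{1}$$

The right side is positive only if $\epsilon<1/(2m-2)$. Even as $\epsilon\to0$, it is only about $1-e^{-d/m}$.

Later work has taken other directions. Slonim, Aharoni, and Crammer (2013) and Lederman et al. (2026) identify noisy high-dimensional models in which Lloyd's method stalls and Hartigan's does not. Manthey and van Rhijn (2024) study running time, and Clément and Steinerberger (2026) test a more aggressive reassignment rule. We know of no improvement to (1). The closest geometric work we know is by Novaga and Song (2026), who show that Voronoi cells of random lattices asymptotically minimize surface area among convex translational tiles. Random centers are extremal here as well, for a different quantity and among arbitrary configurations.

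Section 2 shows that circlonoi cells can be enlarged well beyond their Voronoi cells while overlapping only boundedly. It also gives the two extremal examples.

Section 3 proves the main result, Theorem 3.1. The correct exponent is $2d/m$, twice that of (1), and it holds for all $\epsilon=o(\sqrt d/m)$. The range of $\epsilon$ in which the exponent has order $d/m$ extends to $\sqrt{d/3}/m$. Both the constant $2$ and this threshold are sharp. Theorem 3.2 is an explicit bound for all $d$ and $m$.

Section 4 supplies a fact needed when $d/m$ is bounded: in high dimension, the nearly nearest centers of a typical point subtend angles of at most about $90^\circ$, wherever the centers lie. Section 5 lists open problems.

## 2 Hartigan's Method

The data lie in $Q=[0,1]^d$. There are $k\ge2$ nonempty clusters, with sizes $n_i$ and distinct means $\mu_i$, called centers. Let $V_i$ be the Voronoi cell of $\mu_i$ intersected with $Q$, and let $r(x)=\min_i\|x-\mu_i\|$. Two cells are *adjacent* if they share a face of dimension $d-1$. Write $B(x,\rho)$ for a closed ball.

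Moving a data point $x$ from cluster $i$ to cluster $j$ changes the cost by

$$\frac{n_j}{n_j+1}\|x-\mu_j\|^2-\frac{n_i}{n_i-1}\|x-\mu_i\|^2 .$$

The circlonoi cells and the region they miss are therefore

$$D_i=\big\{x\in Q:\ n_i(n_j+1)\|x-\mu_i\|^2\le (n_i-1)n_j\|x-\mu_j\|^2\ \ \forall j\ne i\big\},\qquad \Gamma=Q\setminus\bigcup_iD_i .$$

A singleton has $D_i=\{\mu_i\}$. (Telgarsky and Vattani give singletons infinite radius when describing the algorithm. That convention would make $\Gamma$ empty, so a volume bound must either use the present one or exclude singletons.)

**Definition 2.1** (Telgarsky and Vattani 2010). A clustering stable for Lloyd's method defines an *$(m,\epsilon)$-Voronoi partition* if:

1. $n_i+n_j\le m$ whenever $V_i$ and $V_j$ are adjacent.
2. Each center is within $\epsilon$ of another Voronoi cell, that is, within $2\epsilon$ of another center.

In particular $m\ge2$. Let $v(d,m,\epsilon)$ be the infimum of $\operatorname{Vol}(\Gamma)$ over all such partitions, for all data sets and all $k$. Set

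$$\alpha=\frac{m+1}{m-1},\qquad \theta=\Big(\frac{3\epsilon^2m^2}{d}\Big)^{1/3}.$$

For $a>1$, completing the square gives the Apollonius ball

$$\{x: a\|x-\mu\|\le\|x-\mu'\|\}=B\Big(\frac{a^2\mu-\mu'}{a^2-1},\ \frac{a\|\mu-\mu'\|}{a^2-1}\Big). \tag{2}$$

### 2.1 Cluster-relative Bounds

The individual cluster sizes can be removed from the problem. Define

$$W_i=\{x\in Q:\ \alpha\|x-\mu_i\|\le\|x-\mu_j\|\ \ \forall j\neq i\}\subseteq V_i .$$

**Theorem 2.1.** *In an $(m,\epsilon)$-Voronoi partition:*

1. *$D_i\setminus\partial Q\subseteq W_i$.*
2. *$W_i\subseteq B(\mu_i,\epsilon m)$, and $W_i\subseteq B(\nu_i,\epsilon m/2)$ for some $\nu_i\in Q$.*

*Proof.* For (1), take $x\in D_i\setminus\partial Q$. We may assume $x\ne\mu_i$. Then $n_i\geq2$, and $\mu_i$ is the unique nearest center to $x$. Let $\mu_j$ be a second nearest center.

Some $z$ strictly between $x$ and $\mu_j$ is equidistant from $\mu_i$ and $\mu_j$, and $z$ is interior to $Q$. Apart from the point $\mu_j$, the ball $B(z,\|z-\mu_j\|)$ lies in the interior of $B(x,\|x-\mu_j\|)$. It therefore contains no third center, so $V_i$ and $V_j$ are adjacent.

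Hence $(n_i-1)+n_j\le m-1$. Since $\log(1+1/s)$ is convex and decreasing,

$$\Big(1+\frac1{n_i-1}\Big)\Big(1+\frac1{n_j}\Big)\ge\Big(1+\frac2{m-1}\Big)^2=\alpha^2 .$$

Thus $\|x-\mu_j\|\ge\alpha\|x-\mu_i\|$, and all remaining centers are at least as far away.

For (2), choose $j\neq i$ with $\|\mu_i-\mu_j\|\le2\epsilon$. If $x\in W_i$, then $\alpha\|x-\mu_i\|\le\|x-\mu_i\|+2\epsilon$, so $\|x-\mu_i\|\le\epsilon(m-1)$. By equation (2), $W_i$ also lies in a ball of radius $2\epsilon\alpha/(\alpha^2-1)\le\epsilon m/2$. Projecting the center of this ball onto $Q$ increases no distance to a point of $Q$. □

### 2.2 Point-relative Bounds

The proof of (1) rescales each cell within its own Voronoi cell. Allowing bounded overlap permits almost twice as much expansion. This trade is familiar from sphere packing (Blichfeldt 1929), and the averaging over pairs below is the standard argument for obtuse spherical codes (Rankin 1955).

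**Theorem 2.2.** *Let $N\ge1$ be an integer, and set*

$$\delta=\frac{2N}{(N+1)(m+2)}. \tag{3}$$

*For every $y$, there are at most $N$ indices $i$ such that $B(y,\delta\|y-\mu_i\|)$ meets $W_i$.*

*Proof.* Suppose there are $N+1$ such indices, and choose a point $x_i$ in each intersection. Sums below run over these indices. Put $\Sigma=\sum_i\|y-\mu_i\|^2>0$. Adding the defining inequalities of $W_i$ and $W_j$, after squaring, gives

$$2\langle x_i-x_j,\mu_i-\mu_j\rangle\ge(\alpha^2-1)\big(\|x_i-\mu_i\|^2+\|x_j-\mu_j\|^2\big).$$

Sum over $i<j$. On the right use $\|x_i-\mu_i\|\ge(1-\delta)\|y-\mu_i\|$. On the left use Cauchy–Schwarz and the inequality $\sum_{i<j}\|u_i-u_j\|^2\le(N+1)\sum_i\|u_i-y\|^2$, with $u_i=x_i$ and with $u_i=\mu_i$. The result is

$$2(N+1)\delta\,\Sigma\ \ge\ N(\alpha^2-1)(1-\delta)^2\,\Sigma .$$

Now $\alpha^2-1=4m/(m-1)^2$ and $1-\delta\ge m/(m+2)$. It follows that $m^3\le(m-1)^2(m+2)=m^3-3m+2$, which is false. □

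### 2.3 Extremal Examples

Let $m\ge4$, $b=\lfloor m/2\rfloor$, and $\alpha_0=\sqrt{(b+1)/(b-1)}$. Any distinct interior points of $Q$ are the centers of a Lloyd-stable clustering with all sizes equal to $b$: place $b$ data points very near each, with the prescribed mean. In such a clustering, $D_i$ is defined by the inequalities $\alpha_0\|x-\mu_i\|\le\|x-\mu_j\|$.

**Theorem 2.3.**

1. *For all $d\geq1$, $m\ge4$ and $\epsilon>0$, $\ v(d,m,\epsilon)\le1-\alpha_0^{-d}$.*
2. *If $d,m\to\infty$ and $\liminf\theta>1$, then $v(d,m,\epsilon)\le e^{-\Omega(d)}$.*

Part (1) uses the well-known law of the ratio of the two nearest distances in a random sample (see Facco et al. 2017).

*Proof.* For (1), draw $k$ centers independently and uniformly from $Q$, and let $k\to\infty$. The probability that some center has no other within $2\epsilon$ is at most $k(1-c)^{k-1}\to0$, where $c=c(d,\epsilon)>0$.

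Fix an interior point $x$. Given its distance $r_2$ to the second nearest center, the nearest center is uniform in $B(x,r_2)\cap Q$. With probability tending to one, $B(x,r_2)\subseteq Q$. Hence $\Pr(x\notin\Gamma)\to\alpha_0^{-d}$, and dominated convergence gives $\mathbb E\operatorname{Vol}(\Gamma)\to1-\alpha_0^{-d}$.

For (2), note that $\epsilon\sqrt{b^2-1}\sim\epsilon m/2=\sqrt{\theta^3d/12}$. So there is a constant $\kappa\in(1/\sqrt{12},1/2)$ with $\kappa\sqrt d\le\epsilon\sqrt{b^2-1}$ eventually. With $\mathbf 1=(1,\dots,1)$, take the two centers

$$\mu_1=(\tfrac12+\kappa/\alpha_0)\mathbf 1,\qquad \mu_2=(\tfrac12+\kappa\alpha_0)\mathbf 1 .$$

They are interior for large $m$, and their distance is $2\kappa\sqrt d/\sqrt{b^2-1}\le2\epsilon$. By equation (2), $D_1=Q\cap B(\frac12\mathbf 1,\kappa\sqrt d)$. For uniform $x\in Q$, the variables $(x_l-\frac12)^2$ are independent, lie in $[0,\frac14]$, and have mean $\frac1{12}$. Hoeffding's inequality gives $\operatorname{Vol}(\Gamma)\le\exp(-32(\kappa^2-\frac1{12})^2d)$. □

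## 3 Volume Analysis

The first example limits the exponent, and the second limits the range of $\epsilon$. The main theorem says that both limits are attained.

**Theorem 3.1.** *Consider any sequence of parameters $(d,m,\epsilon)$ with $d\to\infty$ and $m\to\infty$.*

1. *If $\epsilon m/\sqrt d\to0$, then*
$$v(d,m,\epsilon)=1-\exp\Big(-(2+o(1))\frac dm\Big).$$
2. *If $\limsup\epsilon m/\sqrt d<1/\sqrt3$, then $v(d,m,\epsilon)=1-\exp(-\Theta(d/m))$.*
3. *If $\liminf\epsilon m/\sqrt d>1/\sqrt3$, then $v(d,m,\epsilon)\le\exp(-\Omega(d))$.*

The three hypotheses say that $\theta\to0$, $\limsup\theta<1$, and $\liminf\theta>1$. The first includes every such sequence along which the bound (1) is positive. When $d/m\to\infty$, the guaranteed volume jumps from $1-o(1)$ to $o(1)$ at $\epsilon=\sqrt{d/3}/m$.

Much of the theorem follows from an explicit estimate.

**Theorem 3.2.** *For every $(m,\epsilon)$-Voronoi partition in $[0,1]^d$ and every integer $N\ge1$,*

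$$\operatorname{Vol}(\Gamma)\ge1-N\exp\left(-\frac{2N}{N+1}\cdot\frac{\big(1-(1+2/m)^2\theta\big)d-3}{m+2}\right).$$

The factor $N$ is harmless when $d/m\to\infty$. For bounded $d/m$ it prevents reaching the constant $2$, so section 3.2 treats that case differently.

### 3.1 Expanding the Cells

The restriction on $\epsilon$ in (1) comes from discarding a layer along the surface of the cube. Here each coordinate of the rescaling slows to a stop near the surface, so nothing is discarded.

*Proof of Theorem 3.2.* The claim is trivial for $\theta\ge1$, so assume $\theta<1$. Take $\delta$ from (3), and note that $\delta<1/2$. Put $w=\theta/2$ and $\rho=\epsilon m/2$. For $s\in[0,1]$, define

$$\psi(s)=\Big(1-\frac{\min(s,1-s)}w\Big)_+,\qquad\chi(s)=1-\psi(s)^2 .$$

Then $0\le\chi\le1$, $\chi(0)=\chi(1)=0$, and

$$|\chi'|=2\psi/w,\qquad\int_0^1\psi^2=\theta/3,\qquad\rho^2/w^2=\theta d/3. \tag{4}$$

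Fix $i$. Let $c(y)$ be the point of the segment $[\mu_i,\nu_i]\subseteq Q$ nearest to $y$, and put $u(y)=c(y)-y$. Define a Lipschitz map $S_i:Q\to Q$ by

$$S_i(y)_l=y_l+\delta\,\chi(y_l)\,u_l(y).$$

This map sends each facet of $Q$ into itself, so it is onto. Indeed, the Poincaré–Miranda theorem states that a continuous $F:Q\to\mathbb R^d$ has a zero if $F_l\le0$ on $\{y_l=0\}$ and $F_l\ge0$ on $\{y_l=1\}$ for every $l$ (Kulpa 1997). It applies to $F=S_i-x$ for each $x\in Q$.

Let $Y_i=S_i^{-1}(W_i)$. Since $\|S_i(y)-y\|\le\delta\|u(y)\|\le\delta\|y-\mu_i\|$, Theorem 2.2 shows that each point lies in at most $N$ of the sets $Y_i$. For $y\in Y_i$, Theorem 2.1 gives $\|u(y)\|\le\|y-\nu_i\|\le\rho+\delta\|u(y)\|$. Therefore

$$\|u(y)\|\le\rho/(1-\delta)\qquad(y\in Y_i). \tag{5}$$

Next consider the Jacobian. Almost everywhere, $Dc$ is either $0$ or $ee^\top$ for a unit vector $e$, and

$$DS_i=\operatorname{diag}(a_l)+\delta\operatorname{diag}(\chi(y_l))\,Dc,\qquad a_l=1-\delta\chi(y_l)+\delta\chi'(y_l)u_l .$$

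Write $\psi_l=\psi(y_l)$. If $y_l\le w$, then $u_l\ge-y_l=-w(1-\psi_l)$, so $\chi'(y_l)u_l\ge-2\psi_l(1-\psi_l)$. The last inequality holds by symmetry for $y_l\ge1-w$, and trivially in between. Thus

$$a_l\ge1-\delta(1-\psi_l)(1+3\psi_l)\ge1-4\delta/3\ge1/3 .$$

The rank-one term, when present, multiplies the determinant by $1+\delta\sum_l\chi(y_l)e_l^2/a_l$, which lies in $[1,1+3\delta]$. Also,

$$a_l\le1+\delta\big(-1+\psi_l^2+2\psi_l|u_l|/w\big)\le\exp\big(\delta(-1+2\psi_l^2+u_l^2/w^2)\big).$$

By (4) and (5), almost everywhere on $Y_i$,

$$0<\det DS_i\le J(y):=\exp\Big(\delta\Big[3-d+\frac{\theta d}{3(1-\delta)^2}+2\sum_l\psi(y_l)^2\Big]\Big).$$

The function $J$ does not depend on $i$. Since $S_i(Y_i)=W_i$, the area formula yields

$$1-\operatorname{Vol}(\Gamma)\le\sum_i\operatorname{Vol}(W_i)\le\sum_i\int_{Y_i}J\le N\int_QJ .$$

Finally, convexity and $e^{2\delta}\le(1+\delta)/(1-\delta)$ give

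$$\int_0^1e^{2\delta\psi^2}\le1+(e^{2\delta}-1)\frac\theta3\le\exp\Big(\frac{2\delta\theta}{3(1-\delta)}\Big).$$

Hence $\int_QJ\le\exp\big(\delta[3-d+\theta d/(1-\delta)^2]\big)$. The theorem follows from $1/(1-\delta)\le1+2/m$. □

### 3.2 Following Rays

The remaining case uses the standard decomposition of a cell into rays from its center. The portion of a ray that lies in $\Gamma$ depends on the angle between the two centers, as seen from the end of the ray. Theorem 4.1, whose proof is independent of this section, controls that angle.

*Proof of Theorem 3.1.* Part (3) is Theorem 2.3(2). Since $\log\alpha_0=(2+o(1))/m$, Theorem 2.3(1) gives the upper bounds on $v$ in parts (1) and (2). Theorem 3.2 with $N=1$ gives the lower bound in part (2).

For the lower bound in part (1), take any sequence of partitions with $\theta\to0$. After passing to a subsequence, either $d/m\to\infty$ or $d/m$ is bounded. In the first case, apply Theorem 3.2 with $N=\lceil d/m\rceil$. Assume now that $d/m$ is bounded, and fix $\eta>0$.

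Draw $x$ uniformly from $Q$, and let $V_i$ be its cell. Let $x^*$ be the last point of $V_i$ on the ray from $\mu_i$ through $x$, and write $x=\mu_i+\xi(x^*-\mu_i)$. By polar coordinates, $\xi$ is independent of $(i,x^*)$, and $\Pr(\xi\le s)=s^d$ for $s\in[0,1]$.

Put $R=2\epsilon m$, and classify the ray by $(i,x^*)$:

- It is *long* if $\|x^*-\mu_i\|>R$.
- It is a *wall* ray if it is not long and $x^*\in\partial Q$.
- Otherwise $x^*\in V_j$ for some $j\ne i$. Take the least such $j$, and let $q$ be the cosine of the angle between $\mu_i-x^*$ and $\mu_j-x^*$. The ray is *obtuse* if $q<-\eta$, and *regular* otherwise.

In the last case, direct expansion gives

$$\frac{\|x-\mu_j\|^2}{r(x)^2}=1+\frac{2(1-\xi)(1-q)}{\xi^2},\qquad\frac{\langle\mu_i-x,\mu_j-x\rangle}{r(x)^2}=\frac{q-(1-\xi)}{\xi}. \tag{6}$$

*Obtuse rays are rare.* Let $d\geq2$. Independently of the ray, $\xi\ge1-1/d$ with probability at least $1/2$. If the ray is also obtuse, then the first ratio in (6) is at most $1+16/d$, and the second is below $-\eta$. By Theorem 4.1, obtuse rays have probability $o(1)$.

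*Wall rays are rare.* Let $\mu(y)$ denote a nearest center to $y$. It is unique almost everywhere on $\partial Q$, because a bisector of two points of $Q$ cannot contain a facet of $Q$. For $\zeta$ on a facet, let $a(\zeta)$ be the distance from $\mu(\zeta)$ to that facet if $r(\zeta)\le R$, and zero otherwise. The formula for the volume of a cone gives

$$\Pr(\text{wall})\le\frac1d\int_{\partial Q}a .$$

Suppose $\zeta_l=0$, and obtain $y$ by increasing this coordinate to a value in $(0,a(\zeta))$. Then $r(y)\le\|y-\mu(\zeta)\|\le R$. Nearest centers satisfy $\langle y-\zeta,\mu(y)-\mu(\zeta)\rangle\ge0$, so $\mu(y)_l\ge a(\zeta)$. Integrating along these segments gives

$$\int_{\{\zeta_l=0\}}\frac{a^3}3\le\int_{Q\cap\{r\le R\}}(\mu(y)_l-y_l)_+^2\,dy .$$

The opposite facet gives the same bound with the negative part. Summing over all facets yields $\int_{\partial Q}a^3\le3R^2$. Since $\partial Q$ has area $2d$, Hölder's inequality gives

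$$\Pr(\text{wall})\le(12R^2/d)^{1/3}\le3\theta=o(1).$$

*The other rays end in $\Gamma$.* Put $\lambda=2/((1+\eta)m+4)\le1/2$, and suppose $x\in W_i$. On a long ray, Theorem 2.1 gives $\xi\le1/2\le1-\lambda$. On a regular ray, (6) gives

$$2(1-\xi)(1+\eta)\ge(\alpha^2-1)\xi^2\ge\frac4m\big(1-2(1-\xi)\big),$$

so again $\xi\le1-\lambda$. On either kind of ray, almost every point with $\xi>1-\lambda$ therefore lies in $\Gamma$. By independence,

$$\operatorname{Vol}(\Gamma)\ge(1-o(1))\big(1-(1-\lambda)^d\big)\ge(1-o(1))(1-e^{-\lambda d}).$$

Because $\lambda d$ is bounded, this implies

$$-\log(1-\operatorname{Vol}(\Gamma))\ge(1-o(1))\lambda d=\frac{2-o(1)}{1+\eta}\cdot\frac dm .$$

Letting $\eta\to0$ completes the proof. □

The gain is visible at moderate sizes. For $d=1000$, $m=100$ and $\epsilon=0.01$, the right side of (1) is negative, while Theorem 3.2 with $N=14$ gives $\operatorname{Vol}(\Gamma)>1-10^{-5}$. For bounded $m$, the bound (1) tends to one only if $\epsilon=o(1/d)$. Theorem 3.2 gives exponential convergence to one even when $\epsilon$ is a small constant times $\sqrt d$.

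## 4 Angle Analysis

This section makes no assumption on the number or placement of the centers.

**Theorem 4.1.** *Fix $K_0,\eta>0$. Given a finite nonempty set of centers in $[0,1]^d$, let $Z$ be the set of $x\in[0,1]^d$ for which some centers $\mu,\mu'$ satisfy*

$$\max\{\|\mu-x\|^2,\|\mu'-x\|^2\}\le\Big(1+\frac{K_0}d\Big)r(x)^2,\qquad\langle\mu-x,\mu'-x\rangle<-\eta\,r(x)^2 .$$

*Then $\operatorname{Vol}(Z)\to0$ as $d\to\infty$, uniformly over the centers.*

The statement is a geometric analogue of Talagrand's positivity principle for spin glasses (Talagrand 2003; Panchenko 2007). That principle rests on the Ghirlanda–Guerra identities, which are not available here. The proof below borrows two other ideas: invariance under a small Gaussian perturbation, as in stochastic stability (Aizenman and Contucci 1998), and Gaussian interpolation (Slepian 1962).

### 4.1 Gaussian Formulation

Take finitely many affine functions $f_i(z)=a_i+\langle\sigma_i,z\rangle$ on $\mathbb R^d$, with $\|\sigma_i\|\le1$. Define

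$$M(z)=\max_if_i(z),\qquad A_K(z)=\{\sigma_i:f_i(z)\ge M(z)-K\},\qquad q_K(z)=\min_{\sigma,\sigma'\in A_K(z)}\langle\sigma,\sigma'\rangle .$$

Then $q_K\in[-1,1]$, and $q_K$ is nonincreasing in $K$. Let $\sigma(z)$ be the slope of a maximizing function, so that $\sigma=\nabla M$ almost everywhere. Let $\operatorname{pack}_\gamma A$ be the largest size of a subset of $A$ whose pairwise distances exceed $\gamma$. Throughout, $g$ and $g'$ are independent standard Gaussian vectors.

**Theorem 4.2.** *For all $K,h,t,\gamma>0$ and $L\geq1$,*

$$\mathbb E\,q_K(tg)\ge-\frac{2K}h-\frac{(L+1)h}{2t}-2\gamma-2\Pr\big(\operatorname{pack}_\gamma A_{2h}(tg)>L\big).$$

*Proof.* Reward obtuse pairs by setting

$$\Psi(z,z')=\max_{i,j}\big[f_i(z)+f_j(z')-h\langle\sigma_i,\sigma_j\rangle\big].$$

We first show that

$$\mathbb E\,\Psi(tg,tg)\le\mathbb E\,\Psi(tg,tg'). \tag{7}$$

Replace the maximum by $\Psi_\beta=\beta^{-1}\log\sum_{i,j}e^{\beta[\cdots]}$, and let $\pi_{ij}$ be the summands normalized to have total one. With $\Delta=\langle\sigma_i-\sigma_{i'},\sigma_j-\sigma_{j'}\rangle$,

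$$\sum_l\frac{\partial^2\Psi_\beta}{\partial z_l\,\partial z_l'}=\frac\beta2\sum_{i,j,i',j'}\pi_{ij}\pi_{i'j'}\Delta=\frac\beta4\sum_{i,j,i',j'}\pi_{ij}\pi_{i'j'}\,\Delta\,(1-e^{\beta h\Delta})\le0 .$$

The second equality comes from exchanging $j$ and $j'$, which negates $\Delta$ and multiplies the weight by $e^{\beta h\Delta}$. By Gaussian integration by parts, the derivative in $\tau\in(0,1)$ of $\mathbb E\,\Psi_\beta\big(tg,t(\tau g+\sqrt{1-\tau^2}g')\big)$ is $t^2$ times the expectation of the left side. Integrating and letting $\beta\to\infty$ proves (7).

The pair attaining $q_K(z)$ shows that

$$\Psi(z,z)\ge2M(z)-2K-hq_K(z). \tag{8}$$

For an upper bound on $\Psi$, define for $\|u\|\le1$ the remainder

$$T(z,u)=M(z-hu)-M(z)+h\langle\sigma(z),u\rangle .$$

It lies in $[0,2h]$ and is $2h$-Lipschitz in $u$. The function $z\mapsto\mathbb EM(z+tg)$ has second derivative $t^{-1}\mathbb E[\langle\sigma(z+tg),u\rangle\langle g,u\rangle]\le1/t$ along $u$. Taylor's theorem therefore gives

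$$\mathbb E\,T(tg,u)\le h^2/(2t). \tag{9}$$

Let $(i,j)$ attain $\Psi(z,z')$. Changing $j$ alters the interaction term by at most $2h$, so $\sigma_j\in A_{2h}(z')$. Moreover,

$$\begin{aligned}\Psi(z,z')&=M(z-h\sigma_j)+f_j(z')\\&=M(z)+T(z,\sigma_j)+f_j(z'-h\sigma(z))\\&\le M(z)+M(z')-h\langle\sigma(z),\sigma(z')\rangle+T(z',\sigma(z))+\max_{u\in A_{2h}(z')}T(z,u).\end{aligned}$$

Set $z=tg$ and $z'=tg'$, and take expectations. By independence, $\mathbb E\langle\sigma(z),\sigma(z')\rangle=\|\mathbb E\sigma(z)\|^2\ge0$, and (9) bounds the next term by $h^2/(2t)$.

For the last term, condition on $g'$. If $\operatorname{pack}_\gamma A_{2h}(z')\le L$, then $A_{2h}(z')$ contains a $\gamma$-net of size at most $L$, and the conditional expectation is at most $Lh^2/(2t)+2h\gamma$. Otherwise it is at most $2h$. Combining these bounds with (7) and (8), and dividing by $h$, proves the claim. □

### 4.2 From Averages to Typical Points

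Theorem 4.2 controls only an average of $q_K$. To control its typical value, we choose $K$ so large that increasing it further hardly changes the average.

Two standard facts are needed (Boucheron, Lugosi, and Massart 2013). For a finite nonempty subset $A$ of the unit ball, $\max_{\sigma\in A}\langle\sigma,g\rangle$ has variance at most $1$, by the Gaussian Poincaré inequality. Its mean is at least $c\gamma\sqrt{\log\operatorname{pack}_\gamma A}$ for an absolute constant $c>0$, by Sudakov's inequality.

*Proof of Theorem 4.1.* Take any sequence of configurations with $d\to\infty$. It suffices to find a subsequence along which $\operatorname{Vol}(Z)\to0$.

*Removing the boundary.* Reflect the centers repeatedly in the facets of $Q$, obtaining a locally finite, $2\mathbb Z^d$-periodic set $P$. Folding $\mathbb R^d$ back onto $Q$ is $1$-Lipschitz, so $r(x)=\operatorname{dist}(x,P)$ on $Q$. Use this formula to define $r$ everywhere. Let $x$ be uniform on the torus $\mathbb R^d/2\mathbb Z^d$. Its folded image is uniform in $Q$.

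*An almost reversible perturbation.* Let $U$ be uniform on $[0,1]$, with $x,U,g$ independent. For a fixed $t>0$, put

$$s=2^{1+U}r(x),\qquad y=x+\frac{ts}d\,g .$$

The law of $(x,s,g)$ is the normalized restriction of $s^{-1}e^{-\|g\|^2/2}\,dx\,ds\,dg$ to the set $\{2r(x)\le s\le4r(x)\}$. The involution $(x,s,g)\mapsto(y,s,-g)$ preserves the unrestricted measure.

Also, $|r(y)-r(x)|/s\le t\|g\|/d\to0$ in probability, while $r(x)/s$ has a fixed continuous distribution. Hence $2r(y)\le s\le4r(y)$ with probability $1-o(1)$. It follows that

$$(x,y,s)\text{ and }(y,x,s)\text{ have total variation distance }o(1). \tag{10}$$

Given $(x,s)$, choose a representative of $x$ in $\mathbb R^d$, and apply the notation of section 4.1 to the finite family

$$\sigma_p=\frac{p-x}s,\qquad a_p=-\frac d2\|\sigma_p\|^2\qquad(p\in P,\ \|p-x\|\le s).$$

Then

$$f_p(tg)=-\frac{d\|p-y\|^2}{2s^2}+\frac{t^2\|g\|^2}{2d}.$$

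Define

$$G(y,s)=-\frac{d\,r(y)^2}{2s^2},\qquad\hat A_K(y,s)=\Big\{\frac{p-y}s:\ p\in P,\ \|p-y\|^2\le r(y)^2+\frac{2Ks^2}d\Big\}.$$

For fixed $K$ and large $d$, we have $M(0)=G(x,s)$ and $A_K(0)=\hat A_K(x,s)$. The event $\|g\|\le2\sqrt d$ has probability $1-o(1)$. On it, every $p$ contributing to $\hat A_K(y,s)$ satisfies $\|p-x\|\le(\frac12+o(1))s$, and so belongs to the family. On this event, for large $d$,

$$M(tg)=G(y,s)+\frac{t^2\|g\|^2}{2d},\qquad A_K(tg)=\hat A_K(y,s)+\frac{tg}d. \tag{11}$$

*Three consequences.* The following hold for fixed $K,t,\gamma$. Expectations now include $(x,s)$, and "tight" means bounded in probability as $d\to\infty$.

(a) $\mathbb Eq_K(tg)-\mathbb Eq_K(0)\to0$, and the laws of $\operatorname{pack}_\gamma A_K(tg)$ and $\operatorname{pack}_\gamma A_K(0)$ differ by $o(1)$ in total variation. This follows from (10) and (11), since the translation $tg/d$ tends to zero in probability and $|q_K|\le1$.

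(b) $M(tg)-M(0)$ is tight. Indeed, it is at least $t\langle\sigma(0),g\rangle$. By (11), $G(y,s)-G(x,s)$ is then bounded below in probability. By (10) it is bounded above in probability as well, and (11) gives the claim.

(c) $\operatorname{pack}_\gamma A_K(0)$ is tight. To see this, note that

$$\max_{\sigma\in A_K(0)}\langle\sigma,g\rangle\le M(g)-M(0)+K .$$

Given $(x,s)$, the two standard facts and Chebyshev's inequality show that the left side is at least $c\gamma\sqrt{\log\operatorname{pack}_\gamma A_K(0)}-2$ with probability at least $3/4$. The right side is tight by (b) with $t=1$.

*Choosing the constants.* Pass to a subsequence along which $e(K)=\lim\mathbb Eq_K(0)$ exists for every positive integer $K$. The sequence $e(K)$ is nonincreasing and bounded. Fix $\gamma>0$, and make the following choices in order, independently of $d$.

First choose an integer $K\ge K_0$ with $e(K)-e(K')\le\gamma$ for all integers $K'\ge K$, and put $h=K/\gamma$. By (c), choose $L$ with

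$$\limsup\Pr(\operatorname{pack}_\gamma A_{2h}(0)>L)\le\gamma .$$

Put $t=(L+1)h/\gamma$, and let $E$ be the event $\operatorname{pack}_\gamma A_{2h}(tg)>L$. Then $\limsup\Pr(E)\le\gamma$ by (a), and Theorem 4.2 gives

$$\mathbb E[-q_K(tg)\mid x,s]\le5\gamma+2\Pr(E\mid x,s). \tag{12}$$

Next select, as a function of $(x,s)$, a pair attaining $q_K(0)$. For each of its members $p$,

$$0\le M(tg)-f_p(tg)\le M(tg)-M(0)+K-t\langle\sigma_p,g\rangle ,$$

and the right side is tight by (b). So for some integer $K'\ge K$, both slopes lie in $A_{K'}(tg)$ outside an event $E'$ with $\limsup\Pr(E')\le\gamma$. Outside $E'$ we have $q_{K'}(tg)\le q_K(0)$. Thus, always,

$$-q_K(0)\le-q_K(tg)+\big[q_K(tg)-q_{K'}(tg)\big]+2\cdot\mathbf 1_{E'} .$$

*Conclusion.* Take conditional expectations given $(x,s)$, and apply (12). The resulting upper bound is nonnegative, so it also bounds $(-q_K(0))_+$. Taking expectations and using (a),

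$$\limsup\mathbb E(-q_K(0))_+\le5\gamma+2\gamma+\big(e(K)-e(K')\big)+2\gamma\le10\gamma .$$

Since $q_{K_0}\ge q_K$ and $\gamma$ was arbitrary, $\mathbb E(-q_{K_0}(0))_+\to0$.

If the folded image of $x$ lies in $Z$ and $d$ is large, then suitable reflections of its two witnessing centers contribute to $A_{K_0}(0)$. In that case $q_{K_0}(0)<-\eta\,r(x)^2/s^2\le-\eta/16$. Markov's inequality now gives $\operatorname{Vol}(Z)\to0$. □

## 5 Open Problems

The least volume outside the circlonoi cells is now known asymptotically for $\epsilon=o(\sqrt d/m)$, as is the threshold at which the guarantee fails. Three questions remain.

First, what is the exponent for a fixed $\theta\in(0,1)$? When $m$ and $d/m$ both grow, Theorems 2.3 and 3.2 place the coefficient of $d/m$ between $2(1-\theta)$ and $2$.

Second, what happens for fixed $m$? As $d\to\infty$ and $\theta\to0$, the same theorems place the exponential decay rate of $1-v$ between $2/(m+2)$ and $\log\alpha_0$. These differ by $O(m^{-2})$. Are random centers exactly optimal once $m$ is large and even?

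Finally, the proof of Theorem 4.1 gives no rate of convergence. A quantitative version would make the error in Theorem 3.1(1) explicit for bounded $d/m$.
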